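# $L_{1/2}$ Regularization: A Finiteness Theorem and Convergence of the Adaptive Half Thresholding Schemes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Chang, Xu, and Zhang proposed the iterative *half* thresholding algorithm with three parameter-setting schemes. They proved convergence for a constant regularization parameter and left the two adaptive schemes open. In this paper, we treat both with no assumption on the matrix or the observation. We first prove that every $L_{1/2}$ regularization problem has finitely many critical points. We then show that, for any step size $\mu<\|A\|^{-2}$, the algorithm converges whenever its regularization parameters converge. Neither monotonicity nor a rate is needed, and the limit parameter may be zero. This covers the monotone adaptive scheme. For the fully adaptive scheme, whose threshold is the $(k+1)$th largest magnitude after the gradient step, we prove linear convergence for every $k$ and every initial point, provided $\mu$ is below a bound depending only on the data. A counterexample shows that no universal multiple of $\|A\|^{-2}$ can serve as this bound.**

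***Index Terms*—Adaptive thresholding, convergence, critical points, half, $L_{1/2}$ regularization, sparsity.**

## I. Introduction

Sparse modeling seeks a vector $x$ with few nonzero components that explains an observation $y\approx Ax$, where $A$ is a real $M\times N$ matrix. A widely used nonconvex model is the $L_{1/2}$ regularization

$$\min_{x\in\mathbb R^N}F_\lambda(x)=\|y-Ax\|^2+\lambda g(x),\qquad g(x)=\sum_{i=1}^N|x_i|^{1/2}. \tag{1}$$

Xu *et al.* [1] expressed the proximal map of $g$ in closed form, as the *half* thresholding operator $H$, and proposed the *half* algorithm

$$x_{n+1}=H_{\lambda_n\mu,1/2}(B_\mu(x_n)),\qquad B_\mu(x)=x+\mu A^T(y-Ax). \tag{2}$$

Choosing $\lambda_n$ is equivalent to choosing the threshold $t_n=(\sqrt[3]{54}/4)(\lambda_n\mu)^{2/3}$. Let $1\le k<N$, and let $|z|_{(k+1)}$ be the $(k+1)$th largest of the numbers $|z_i|$. The three schemes are as follows.

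1) *Scheme 1:* $t_n$ is constant.
2) *Scheme 2:* $t_n=|B_\mu(x_n)|_{(k+1)}$.
3) *Scheme 3:* $t_n=\min\{t_{n-1},|B_\mu(x_n)|_{(k+1)}\}$.

The convergence theorem [1, Theorem 3] states that Scheme 1 converges to a stationary point when $\mu$ is below a bound depending on $A$, $y$, $\lambda$, and $x_0$. Schemes 2 and 3, which are the ones used in the experiments of [1], were explicitly left open.

Scheme 1 is now well understood. Its convergence for all $0<\mu<\|A\|^{-2}$ was obtained by Attouch, Bolte, and Svaiter [2] and by Zeng *et al.* [3]. Linear rates under conditions on the limit appear in [3]–[5], and [5] also treats inexact iterations with summability conditions on the errors.

Less is known when the parameter varies. Analyses of continuation for related penalties impose conditions on $A$ [6], or let the parameter reach its final value in finitely many steps [7]. For Scheme 2, the results of [8] and [9] require coherence or restricted isometry conditions, and for noisy data [9] gives an error bound rather than convergence of the iterates. Liu and Barber [10] bound the objective values of such schemes under restricted strong convexity. The difficulty of global convergence with adaptive thresholds, even for soft thresholding, is discussed in [11]. We know of no convergence theorem for either adaptive scheme that applies to arbitrary data.

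The contribution of this paper is to supply such theorems. For every $A$ and $y$, we prove that (2) converges whenever $0<\mu<\|A\|^{-2}$ and $\{\lambda_n\}$ converges (Theorem 2). This contains the convergence assertion of [1, Theorem 3] and settles Scheme 3. It rests on a finiteness theorem for the critical points of (1) (Theorem 1). Again for every $A$ and $y$, we prove that Scheme 2 converges linearly for all small $\mu$, with a bound on $\mu$ independent of $k$ and $x_0$ (Theorem 3). Finally, for each value of $\mu\|A\|^2$ in $(0,1)$, we construct data for which Scheme 2 converges from no initial point (Theorem 4).

Section II proves the finiteness theorem. Section III treats convergent parameters, Section IV analyzes Scheme 2, and Section V gives the counterexample. Section VI concludes, and one technical lemma is proved in the Appendix.

## II. Finiteness of Critical Points

### A. Notion and Notation

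Throughout, $A\ne0$ and $0<\mu<\|A\|^{-2}$, so $B_\mu$ is nonexpansive. Write $r(x)=y-Ax$ and $v(x)=A^Tr(x)$. For an index set $U$, the symbols $x_U$ and $A_U$ denote the corresponding components and columns. Powers of positive vectors are taken componentwise.

A parameter $\lambda\ge0$ and its threshold $t$ satisfy $\lambda\mu/4=c_0t^{3/2}$, where $c_0=\sqrt{2/27}$. We use the thresholding formula [1, Theorem 1, Lemmas 1 and 2] in the following form. A vector $x$ globally minimizes $\|x-z\|^2+\lambda\mu g(x)$ if and only if $|z_i|\le t$ whenever $x_i=0$, and

$$z_i=x_i+c_0t^{3/2}\frac{\operatorname{sign}(x_i)}{|x_i|^{1/2}},\qquad |x_i|\ge\frac{2t}{3}\qquad\text{whenever }x_i\ne0. \tag{3}$$

In the latter case, $|z_i|\ge t$ and $|z_i-x_i|\le t/3$. The vector $H_{\lambda\mu,1/2}(z)$ is the minimizer that has $x_i=0$ when $|z_i|=t$.

*Definition 1:* A point $x$ is *stationary* for $\lambda\ge0$ if it minimizes $\|\cdot-B_\mu(x)\|^2+\lambda\mu g(\cdot)$. It is *$k$-stationary* if it has at most $k$ nonzero components and is stationary for the parameter whose threshold is $|B_\mu(x)|_{(k+1)}$. It is *critical* for $\lambda>0$ if

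$$v_i(x)=\frac\lambda4\operatorname{sign}(x_i)|x_i|^{-1/2}\qquad\text{whenever }x_i\neq0.$$

By (3), stationary points for $\lambda>0$ are critical. Stationarity for $\lambda=0$ means $v(x)=0$. By continuity, if $x_n\to x^*$ and $\lambda_n\to\lambda$ in (2), then $x^*$ is stationary for $\lambda$. In particular, the limit of any convergent run of Scheme 2 is $k$-stationary.

Along (2), put $r_n=r(x_n)$, $v_n=v(x_n)$, $z_n=B_\mu(x_n)$, $s_n=z_n-x_{n+1}$, and $\Delta_n=x_{n+1}-x_n$. A second subscript denotes a component. Then

$$\Delta_n=\mu v_n-s_n,\qquad |s_{n,i}|\le t_n,\qquad s_{n,i}x_{n+1,i}=c_0t_n^{3/2}|x_{n+1,i}|^{1/2}. \tag{4}$$

Comparing the minimizer $x_{n+1}$ with $x_n$ gives, as in [1],

$$F_{\lambda_n}(x_{n+1})+\beta\|\Delta_n\|^2\le F_{\lambda_n}(x_n),\qquad \beta=\mu^{-1}-\|A\|^2>0. \tag{5}$$

Changing the sign of a column of $A$ and of the corresponding component of every iterate preserves (2), the residuals, and the thresholds. We use such *sign changes* freely.

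### B. A Finiteness Theorem

*Theorem 1:* For every $A$, $y$, and $\lambda>0$, problem (1) has finitely many critical points.

*Proof:* Fix a support $S$. The critical points with this support belong to the complex algebraic set

$$V=\{x\in\mathbb C^N:\ x_{S^c}=0,\ \ x_i^2v_i(x)^4=(\lambda/4)^4\ \text{ for } i\in S\}.$$

We first show that $r(x)$ is bounded on $V$. Given $x\in V$, let $U=\{i\in S:|x_i|\ge1\}$. Since $A$ is real, the orthogonal projection onto the span of the columns of $A_U$ is $P=(A_U^T)^\dagger A_U^T$, where $\dagger$ denotes the pseudoinverse. The components of $A_U^Tr(x)=v(x)_U$ have modulus at most $\lambda/4$, which bounds $Pr(x)$. Also,

$$(I-P)r(x)=(I-P)(y-A_{S\setminus U}x_{S\setminus U})$$

is bounded, because $|x_i|<1$ on $S\setminus U$. There are finitely many sets $U$, so the bound is uniform on $V$.

By Chevalley's theorem [12, Theorem 3.16], the image of a complex algebraic set under a polynomial function is constructible, and hence finite or cofinite in $\mathbb C$. Each $v_i(V)$ is bounded, so it is finite. The equations defining $V$ then leave finitely many values for each $x_i$. ∎

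*Remark 1:* Finiteness of the stationary points is asserted in Step 2 of the proof of [1, Theorem 3], on the ground that their nonzero components are uniquely determined. That uniqueness fails already for $A=y=1$, where there are two positive stationary points if $\lambda$, and then $\mu$, are small. Hu *et al.* [5, Corollary 3.3] proved that the *local minimizers* are finite in number. Algebraic geometry was used earlier in this setting by Bredies, Lorenz, and Reiterer [13], under additional hypotheses on the operator. Theorem 1 includes saddle points and supports with linearly dependent columns.

### C. Restricted Least Squares Solutions

For $U\subset\{1,\ldots,N\}$, let

$$L_U=\{x:\ x_{U^c}=0,\ v(x)_U=0\},\qquad d_U(x)=\operatorname{dist}(x,L_U).$$

Thus $L_U$ is the nonempty affine set of least squares solutions using the columns in $U$. The residual has a constant value $r^U$ on $L_U$, and

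$$\|r^U\|\le\|y\|,\qquad \|r(x)-r^U\|\le\|A\|d_U(x),\qquad \|x_{U^c}\|\le d_U(x).$$

If $h$ is $x$ minus its projection onto $L_U$, convexity of $d_U^2$ gives

$$d_U(x')^2\ge d_U(x)^2+2\langle h,x'-x\rangle\qquad\text{for all }x'. \tag{6}$$

*Lemma 1:* There is $\Gamma\ge1$, depending only on $A$ and unaffected by sign changes, with the following properties for every $U$.

1) For all $x$,
$$d_U(x)\le\Gamma\big(\|x_{U^c}\|+\|v(x)_U\|\big). \tag{7}$$

2) Suppose that positive vectors $u_n\in\mathbb R^U$ and numbers $\gamma_n\ge0$ with $\sum\gamma_n=\infty$ satisfy
$$\langle p,u_{n+1}-u_n\rangle=-\gamma_n\langle p,u_{n+1}^{-1/2}\rangle\qquad\text{for all }p\in\ker A_U. \tag{8}$$
Then $\|u\|\le\Gamma\|A_Uu\|$ for all $u\ge0$.

*Proof:* The distance to the solution set of a consistent linear system is at most its residual times the norm of the pseudoinverse. This gives 1).

For 2), suppose $p\in\ker A_U$ is nonnegative and nonzero. By (8), $\langle p,u_n\rangle$ is nonincreasing, so $u_n$ is bounded on the support of $p$. Hence $\langle p,u_n\rangle$ decreases by at least a fixed positive multiple of $\gamma_n$ at step $n$, which contradicts its positivity. Thus $\|A_Uu\|$ has a positive minimum over nonnegative unit vectors. Only finitely many sets $U$ and sign changes occur, so one $\Gamma$ suffices. ∎

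## III. Half Algorithm With Convergent Parameters

In this section, $\{\lambda_n\}$ is any nonnegative sequence, possibly chosen from the iterates.

*Theorem 2:* Let $A$, $y$, and $x_0$ be arbitrary, let $0<\mu<\|A\|^{-2}$, and let $\{x_n\}$ be generated by (2).

1) If $\lambda_n\to\lambda\in[0,\infty)$, then $\{x_n\}$ converges to a stationary point for $\lambda$. In particular, Schemes 1 and 3 converge.
2) Conversely, if $\{x_n\}$ has a nonzero limit, then $\{\lambda_n\}$ converges.

*Proof:* If $\lim x_{n,i}\ne0$, then $\lambda_n=4\mu^{-1}|s_{n,i}||x_{n+1,i}|^{1/2}$ for large $n$. This proves 2). For 1), it suffices to prove that $\{x_n\}$ converges.

*Case 1: $\lambda>0$.* We follow a principle familiar from stochastic approximation [14]: descent with finitely many critical values tolerates vanishing perturbations. After discarding initial terms, $t_n$ lies in a compact subinterval of $(0,\infty)$. Fix $\bar x$ with $v(\bar x)=0$. By (4),

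$$\|x_n-\bar x\|^2\ge\|z_n-\bar x\|^2\ge\|x_{n+1}-\bar x\|^2+2c_0t_n^{3/2}g(x_{n+1})-2t_n\|\bar x\|_1.$$

The distance to $\bar x$ can therefore increase only when $g(x_{n+1})$ is below a fixed bound. Hence $\{x_n\}$ is bounded.

By (3), nonzero components stay away from zero. So $|g(x_{n+1})-g(x_n)|\le\Lambda\|\Delta_n\|$ for some $\Lambda$ and all $n\ge1$. Call $n$ *short* if

$$\|\Delta_n\|\le 2\Lambda|\lambda_n-\lambda|/\beta+n^{-1/2}.$$

At every other step, (5) shows that $F_\lambda$ decreases by at least $(\beta/2)\|\Delta_n\|^2\ge\beta/(2n)$. Since $F_\lambda\ge0$, there are infinitely many short indices $n_1<n_2<\cdots$.

Let $Z$ be the finite set of critical points for $\lambda$. By (3) and (4), any subsequence along which $\Delta_n\to0$ has all its cluster points in $Z$. Choose $p_j\in Z$ with $x_{n_j}-p_j\to0$. Summing the decrease between successive short indices gives

$$F_\lambda(p_{j+1})+\frac\beta2\sum_{n_j<n<n_{j+1}}\|\Delta_n\|^2\le F_\lambda(p_j)+o(1).$$

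As $F_\lambda(Z)$ is finite, $F_\lambda(p_j)$ is eventually nonincreasing, and hence eventually constant. The displayed sums thus tend to zero, so $\Delta_n\to0$ along the whole sequence. Consequently $\operatorname{dist}(x_n,Z)\to0$. Since $Z$ is finite and $\Delta_n\to0$, the sequence converges.

*Case 2: $\lambda=0$.* Here $s_n\to0$ and $v_{n+1}=(I-\mu A^TA)v_n+A^TAs_n$. The matrix $I-\mu A^TA$ is a strict contraction on the range of $A^T$. Hence $v_n\to0$ and $\Delta_n\to0$.

*Step 1: The iterates approach one set $L_U$.* Choose $U$ minimal under inclusion with $\liminf\|(x_n)_{U^c}\|=0$. By minimality, there is $\kappa>0$ such that

$$\|(x_n)_{U^c}\|+|x_{n,i}|\ge2\kappa\qquad\text{for all }i\in U\text{ and large }n. \tag{9}$$

By (7), $\liminf d_U(x_n)=0$. Thus $v=0$ on $L_U$, so $B_\mu$ fixes $L_U$ pointwise and $d_U(z_n)\le d_U(x_n)$.

Fix $0<\rho\le\kappa/(4\Gamma N)$. Suppose that $d_U(x_n)\le\rho<d:=d_U(x_{n+1})$ for some large $n$. Then $d\le2\rho$. Also, (7) gives $\|(x_{n+1})_{U^c}\|\ge d/(2\Gamma)$, and (9) gives $|x_{n+1,i}|\ge\kappa$ on $U$. Let $h$ be $x_{n+1}$ minus its projection onto $L_U$. Splitting over $U^c$ and $U$, and using $g(x)\ge\|x\|^{1/2}$, we obtain

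$$\langle h,s_n\rangle\ge c_0t_n^{3/2}\left(\sqrt{d/(2\Gamma)}-d\sqrt{N/\kappa}\right)\ge0.$$

By (6), $d\le d_U(z_n)\le\rho$, a contradiction. Since $\rho$ can be arbitrarily small, $d_U(x_n)\to0$.

*Step 2: The components in $U$ converge.* By (9) and $\Delta_n\to0$, after sign changes we have $u_n:=(x_n)_U\ge\kappa$ for large $n$. The sequence $A_Uu_n$ converges, so the part of $u_n$ orthogonal to $\ker A_U$ converges. Moreover, (8) holds with $\gamma_n=\lambda_n\mu/4$. If $\sum\gamma_n<\infty$, the kernel part converges as well.

Suppose $\sum\gamma_n=\infty$. By Lemma 1, $\{u_n\}$ is bounded and the polyhedron $\{u\ge0:A_Uu=\lim A_Uu_n\}$ is compact. It contains a positive vector, namely any cluster point of $\{u_n\}$. Since the square root has infinite slope at zero, $g$ attains its maximum on this polyhedron at a positive vector $u^*$. Thus $(u^*)^{-1/2}\perp\ker A_U$.

Let $p_n$ be the projection of $u_n-u^*$ onto $\ker A_U$, so that $u_{n+1}-u^*-p_n\to0$. The derivative of $a\mapsto-a^{-1/2}$ has a positive lower bound on bounded subsets of $(0,\infty)$. Hence (8) yields, for some $c>0$,

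$$\|p_{n+1}\|^2-\|p_n\|^2\ge2\gamma_n\big\langle p_n,(u^*)^{-1/2}-u_{n+1}^{-1/2}\big\rangle\ge2\gamma_n\big(c\|p_n\|^2-o(1)\big).$$

If $\limsup\|p_n\|>0$, this forces $\|p_n\|\to\infty$, contrary to boundedness. Therefore $u_n\to u^*$. ∎

*Remark 2:* The step-size range cannot include its endpoint. For $A=y=\mu=1$ and $t_n=1+(-1)^n/(n+2)$, the iterates have the two cluster points $0$ and $2/3$.

*Remark 3:* A stationary point for $\lambda>0$ satisfies the single-valued equation $x=H_{\lambda\mu,1/2}(B_\mu(x))$ unless some $|x_i|$ equals $2t/3$. By Theorem 1, for fixed $\lambda$ this exception occurs for only finitely many $\mu$. Thus Theorem 2 recovers the fixed-point conclusion of [1, Theorem 3] for all but finitely many $\mu\in(0,\|A\|^{-2})$.

*Remark 4:* Our Schemes 2 and 3 use the rule [1, (46)] with a constant step size, as [9] does for Scheme 2. The formulas displayed in [1, Section III-B] carry an extra factor $1-\varepsilon$ in $\lambda_n$, and allow smaller steps in Scheme 2. Theorem 2 covers Scheme 3 with or without that factor. Theorems 3 and 4 concern Scheme 2 as stated in Section I.

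## IV. Convergence Analysis of Scheme 2

In Scheme 2 the threshold can rise, so (5) does not provide a decreasing objective. We instead establish approximate descent over blocks of order $1/\mu$ iterations.

Scheme 2 is unchanged if $y$ is projected onto the range of $A$. It is also unchanged if $A$ and $y$ are divided by $\|A\|$ while $\mu$ is multiplied by $\|A\|^2$. We therefore assume $\|A\|=1$ and $y\in\operatorname{range}A$. After discarding $x_0$, all iterates have at most $k$ nonzero components.

In this section and the Appendix, the positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $(A,y)$. They may change from line to line. We assume throughout that $\mu$ is below a sufficiently small constant of the same kind. "Late $n$" means all $n$ beyond an index that may depend on the run.

### A. Variation of the Thresholds

Among $k+1$ largest components of $z_n$ in magnitude, one lies outside the support of $x_n$. Together with (4), this gives

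$$t_n\le\mu\max_{j:\,x_{n,j}=0}|v_{n,j}|\le\mu\|r_n\|,\qquad \|\Delta_n\|\le2N\mu\|r_n\|. \tag{10}$$

Let $Q=\lfloor1/(4N\mu)\rfloor$, so that $1/(8N)\le\mu Q\le1/(4N)$. For a block $m\le n<m+Q$, put $e=\|r_m\|$ and $\ell=\sum_n\|\Delta_n\|$, where $\sum_n$ runs over the block. Both $r_n$ and $v_n$ move by at most $\|\Delta_n\|$ at step $n$. Induction using (10) shows that

$$\ell\le e,\qquad \|r_n\|\le2e,\qquad t_n\le2\mu e\qquad(m\le n\le m+Q). \tag{11}$$

*Lemma 2:* On every block, $\sum_n|t_{n+1}-t_n|\le(4N+3)\mu e$.

*Proof:* Call $(n,j)$ a *crossing* if $x_{n,j}v_{n,j}<0$ and $x_{n+1,j}=0$. By (10), some $j$ with $x_{n+1,j}=0$ satisfies $t_{n+1}\le\mu|v_{n,j}|+\mu\|\Delta_n\|$. If $(n,j)$ is not a crossing, then $\mu|v_{n,j}|\le|z_{n,j}|\le t_n$. Hence

$$(t_{n+1}-t_n)_+\le\mu\|\Delta_n\|+\mu\sum_{j:\,(n,j)\text{ is a crossing}}|v_{n,j}|.$$

Fix $j$. At its first crossing in the block, $|v_{n,j}|\le e+\sum_{m\le i<n}\|\Delta_i\|$. Now let $n'<n$ be consecutive crossing times of $j$. Since $x_{n'+1,j}=0\ne x_{n,j}$, some $v_{l,j}$ with $n'<l<n$ has the sign of $x_{n,j}$. This sign is opposite to that of $v_{n,j}$, so

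$$|v_{n,j}|\le|v_{n,j}-v_{l,j}|\le\sum_{n'<i<n}\|\Delta_i\|.$$

The values $|v_{n,j}|$ at the crossings of $j$ thus sum to at most $e+\ell$. It follows that $\sum_n(t_{n+1}-t_n)_+\le(2N+1)\mu e$. The total variation is at most $t_m$ plus twice this amount. ∎

### B. An Alternative for the Residuals

Let $\mathcal R=\{r^U:U\subset\{1,\ldots,N\}\}$, a finite set, and let $D(r)=\operatorname{dist}(r,\mathcal R)$.

*Lemma 3:* There are constants $c_1,C_1>0$ such that, on every block,

$$\|r_{m+Q}\|^2+c_1\big(\ell^2+D(r_m)^2\big)\le(1+C_1\sqrt\mu)\|r_m\|^2. \tag{12}$$

*Proof:* Since $\lambda_n=4c_0t_n^{3/2}/\mu$, Lemma 2 and (11) imply

$$\lambda_m+\sum_n|\lambda_{n+1}-\lambda_n|\le C\sqrt\mu\,e^{3/2}.$$

Put $g_n=g(x_n)-g(x_{m+Q})$, so that $|g_n|\le N\sqrt e$. Summation by parts gives

$$\sum_n\lambda_n(g_n-g_{n+1})=\lambda_mg_m+\sum_{m<n<m+Q}(\lambda_n-\lambda_{n-1})g_n\le C\sqrt\mu\,e^2.$$

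Also, $\beta\ge1/(2\mu)\ge Q$, so $\beta\sum_n\|\Delta_n\|^2\ge\ell^2$. Summing (5) therefore yields

$$\|r_{m+Q}\|^2+\ell^2\le(1+C\sqrt\mu)e^2. \tag{13}$$

Choose $n$ in the block with $\|\Delta_n\|\le\ell/Q\le8N\mu\ell$, and let $U=\{i:|x_{n+1,i}|>\mu^{1/3}e\}$. For $i\notin U$, we have $|x_{n,i}|\le\ell+\mu^{1/3}e$. For $i\in U$, (4) and (11) give $|v_{n,i}|\le8N\ell+C\mu^{1/3}e$. By (7),

$$D(r_m)\le\ell+d_U(x_n)\le C(\ell+\mu^{1/3}e).$$

Squaring and combining with (13) proves (12). ∎

*Lemma 4:* Either $\|\Delta_n\|$ tends to zero geometrically, or there is a nonzero $\bar r\in\mathcal R$ such that

$$\|r_n-\bar r\|\le\eta:=C_2\mu^{1/8}\qquad\text{for late }n, \tag{14}$$

where $C_2$ depends only on $(A,y)$.

*Proof:* Let $\rho_j=r_{jQ}$, let $\ell_j$ be the value of $\ell$ on the block starting at $jQ$, and put $\Phi_j=\ell_j^2+D(\rho_j)^2$. Call $j$ *slow* if $c_1\Phi_j<2C_1\sqrt\mu\|\rho_j\|^2$. For every other $j$, (12) gives

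$$\|\rho_{j+1}\|^2\le\|\rho_j\|^2-\tfrac12c_1\Phi_j\le(1-C_1\sqrt\mu)\|\rho_j\|^2. \tag{15}$$

If only finitely many $j$ are slow, then $\ell_j\le\|\rho_j\|$ decays geometrically. This is the first alternative.

Suppose infinitely many $j$ are slow. Let $\hat\rho_j$ be a point of $\mathcal R$ nearest to $\rho_j$. For slow $j$, we have $D(\rho_j)<\|\rho_j\|/2$. Hence $\hat\rho_j\ne0$, $\|\rho_j\|\le2\|y\|$, and $\Phi_j=O(\mu^{1/2})$. For consecutive slow indices $j<j'$, summing (15) gives

$$\|\hat\rho_{j'}\|^2+\frac{c_1}2\sum_{j<i<j'}\Phi_i\le\|\hat\rho_j\|^2+O(\mu^{1/4}).$$

For small $\mu$, the error term is below every positive gap between squared norms of points of $\mathcal R$. So $\|\hat\rho_j\|$ is nonincreasing along the slow indices, and hence eventually constant along them. Consequently $\Phi_i=O(\mu^{1/4})$ for all late $i$.

Each late $\rho_i$ is thus within $O(\mu^{1/8})$ of both $\mathcal R$ and $\rho_{i+1}$. For small $\mu$, the nearest point $\hat\rho_i$ must then be eventually constant. It is nonzero because slow indices recur. Since $\ell_i=O(\mu^{1/8})$, (14) follows. ∎

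### C. Identification of the Support

Assume (14). Put $\bar v=A^T\bar r$, $J=\operatorname{supp}(\bar v)$, and $b=\|\bar v\|_\infty$. Since $0\ne\bar r\in\operatorname{range}A$, we have $b>0$. Only finitely many $\bar v$ are possible, so for small $\mu$ and late $n$,

$$\|v_n-\bar v\|\le\eta\le\tfrac1{10}\min_{j\in J}|\bar v_j|.$$

*Lemma 5:* Under (14), the sequences $\{x_{n,j}\}_n$ with $j\in J$ are bounded, and $x_n$ has a fixed support $S$ for late $n$. After sign changes, $\bar v\ge0$ and, for $i\in S$ and late $n$,

$$x_{n,i}\ge0.6\mu b,\qquad x_{n+1,i}+\mu\alpha_nx_{n+1,i}^{-1/2}=x_{n,i}+\mu v_{n,i}, \tag{16}$$

where $\alpha_n=c_0\sqrt\mu\,\|v_n\|_\infty^{3/2}\in[c\sqrt\mu,C\sqrt\mu]$.

*Proof:* Arrange that $\bar v\ge0$. For $j\in J$ and late $n$,

$$x_{n+1,j}\ge\min\{z_{n,j},0\}\ge\min\{x_{n,j}+0.9\mu\bar v_j,0\}.$$

These components are therefore eventually nonnegative. They are bounded because $\langle\bar v,x_n\rangle=\langle\bar r,y-r_n\rangle$ is bounded.

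We claim that $t_n=\mu\|v_n\|_\infty$ for late $n$. Otherwise, by (10), there are a late $n$ and an index $j$ with $t_n<\mu|v_{n,j}|=\mu\|v_n\|_\infty$. Then $j\in J$ and $v_{n,j}\ge0.9b$. For all $l\ge n$, we have $v_{l,j}\ge0.7b$ and $t_l\le1.1\mu b$. Since $z_{n,j}>t_n$, we get $x_{n+1,j}\ge2z_{n,j}/3\ge0.6\mu b$. Whenever $x_{l,j}\ge0.6\mu b$, we have $z_{l,j}\ge1.3\mu b>t_l$, and so

$$x_{l+1,j}\ge x_{l,j}+0.7\mu b-1.1\mu b/3=x_{l,j}+\mu b/3.$$

This contradicts boundedness and proves the claim.

By the claim, zero components remain zero and no component changes sign. The support and signs therefore stabilize. Sign changes outside $J$ make the nonzero components positive. Now (16) follows from (3) and $t_n\ge0.9\mu b$. ∎

Split $S$ into $E=S\cap J$ and $T=S\setminus J$. The next lemma, proved in the Appendix, separates their scales.

*Lemma 6:* Under (14), for late $n$, we have $x_{n,i}\le C\mu$ for $i\in E$, and $c\le x_{n,i}\le C$ for $i\in T$.

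### D. Linear Convergence

*Theorem 3:* For every $A$ and $y$, there is $\mu_*(A,y)>0$ with the following property. For all $0<\mu<\mu_*$, all $1\le k<N$, and all $x_0$, Scheme 2 converges to a $k$-stationary point $x^*$, and

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}<1.$$

*Proof:* It suffices to show that $\|\Delta_n\|$ decays geometrically. By Lemma 4, we may assume (14). Fix $n_0$ beyond which Lemmas 5 and 6 apply, and restrict vectors to $S$.

*Step 1: A recursion for the increments.* Subtracting consecutive instances of (16) gives

$$(I-K_n)\Delta_{n+1}=\Delta_n-\mu A_S^TA_S\Delta_n-\mu(\alpha_{n+1}-\alpha_n)x_{n+1}^{-1/2}. \tag{17}$$

Here $K_n$ is diagonal, with entries $\mu\alpha_{n+1}/(2\zeta_i^{3/2})$ for some $\zeta_i$ between $x_{n+1,i}$ and $x_{n+2,i}$. On $E$, these entries are at least $c$ and at most $(c_0/2)(1.1/0.6)^{3/2}<1/2$. On $T$, they lie in $[c\mu^{3/2},C\mu^{3/2}]$.

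Write $\xi_n=(\Delta_n)_E$ and $(\Delta_n)_T=p_n+q_n$, where $p_n\in\ker A_T$ and $q_n\perp\ker A_T$. Then

$$\|A_S\Delta_n\|\le\|\xi_n\|+\|q_n\|,\qquad|\alpha_{n+1}-\alpha_n|\le C\sqrt\mu\,(\|\xi_n\|+\|q_n\|).$$

The last term of (17) thus has norm at most $C\mu(\|\xi_n\|+\|q_n\|)$ on $E$, and at most $C\mu^{3/2}(\|\xi_n\|+\|q_n\|)$ on $T$.

Project (17) onto the three subspaces. The range of $A_T^T$ is orthogonal to $\ker A_T$, and $A_T^TA_T\succeq cI$ on that range. We obtain

$$\begin{aligned}
\|\xi_n\|&\le(1-c)\|\xi_{n+1}\|+C\mu(\|\xi_n\|+\|q_n\|),\\
\|p_n\|&\le(1-c\mu^{3/2})\|p_{n+1}\|+C\mu^{3/2}(\|\xi_n\|+\|q_n\|+\|q_{n+1}\|),\\
\|q_{n+1}\|&\le(1-c\mu)\|q_n\|+C\mu\|\xi_n\|+C\mu^{3/2}(\|p_{n+1}\|+\|q_n\|+\|q_{n+1}\|).
\end{aligned}\tag{18}$$

*Step 2: Geometric decay.* We use weighted suprema, as in the classical Lyapunov–Perron method. For $R>1$, set $\omega_n=\min\{(1+\mu^2)^{n-n_0},R\}$. Let $\xi^*=\sup_{n\ge n_0}\omega_n\|\xi_n\|$, and define $p^*$ and $q^*$ likewise. These are finite by Lemma 6.

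Since $\omega_n\le\omega_{n+1}$, the first line of (18) gives $\xi^*\le C\mu q^*$. The second line then gives $p^*\le Cq^*$. Since $\omega_{n+1}\le(1+\mu^2)\omega_n$, the third gives

$$q^*\le\max\big\{\|q_{n_0}\|,\ (1+\mu^2)(1-c\mu+C\mu^{3/2})\,q^*\big\}.$$

The factor multiplying $q^*$ is less than one for small $\mu$. Hence $\xi^*+p^*+q^*\le C\|q_{n_0}\|$, independently of $R$. Letting $R\to\infty$ yields $\|\Delta_n\|\le C\|q_{n_0}\|(1+\mu^2)^{-(n-n_0)}$. ∎

## V. A Counterexample

In this section, we show that the bound in Theorem 3 cannot be a universal multiple of $\|A\|^{-2}$, even for generic data.

*Theorem 4:* For every $\gamma\in(0,1)$, there are an invertible $A\in\mathbb R^{4\times4}$, a vector $y$, and a step size with $\mu\|A\|^2=\gamma$ for which no $2$-stationary point exists. Consequently, Scheme 2 with $k=2$ converges from no initial point. Both conclusions persist under small perturbations of $(A,y,\mu)$.

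*Proof:* Let $\mu=1$ and $\varepsilon=\gamma/1000$. Choose $A$ and $y$ with

$$A^TA=\begin{pmatrix}2\varepsilon^6&12\varepsilon^4&24\varepsilon^4&0\\12\varepsilon^4&\varepsilon&2\varepsilon&0\\24\varepsilon^4&2\varepsilon&8\varepsilon&0\\0&0&0&\gamma\end{pmatrix},\qquad A^Ty=\begin{pmatrix}6\varepsilon^2\\6\\24\\0\end{pmatrix}.$$

The middle $2\times2$ block is positive definite, and its Schur complement in the leading $3\times3$ block is $2\varepsilon^6-144\varepsilon^7>0$. So such $A$ and $y$ exist. The leading block has trace below $\gamma$, which gives $\|A\|^2=\gamma$.

Suppose $x$ is $2$-stationary with threshold $t$. Write $v=v(x)$, and let subscripts denote components. By (3),

$$x_iv_i|v_i|=\tfrac2{27}t^3\quad\text{and}\quad|v_i|\le t/3\qquad\text{whenever }x_i\ne0. \tag{19}$$

As $v_4=-\gamma x_4$, this forces $x_4=v_4=0$. Thus $t=\min_{i\le3}|x_i+v_i|$, and $|v_i|=t$ for each $i\le3$ with $x_i=0$. At least one such $i$ exists.

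Put $X_1=\varepsilon^4x_1$, $X_2=\varepsilon x_2$, $X_3=\varepsilon x_3$, and $w=v_1/\varepsilon^2$. Then

$$\begin{aligned}w&=6-2X_1-12\varepsilon(X_2+2X_3),\\ v_2&=6-12X_1-X_2-2X_3,\\ v_3&=24-24X_1-2X_2-8X_3.\end{aligned}$$

It follows that

$$v_3-2v_2=12-4X_3,\qquad v_3-4v_2=24X_1+2X_2, \tag{20}$$

$$w+(2-144\varepsilon)X_1=6-72\varepsilon+12\varepsilon v_2. \tag{21}$$

If $t=0$, then $v=0$, and (20) and (21) make $X_1$, $X_2$, and $X_3$ all nonzero. So $t>0$, and each nonzero $x_i$ has the sign of $v_i$. When $x_1\ne0$, (19) reads

$$X_1w|w|=\tfrac2{27}t^3. \tag{22}$$

*Case 1: $x_1=0$.* By (21), $t=\varepsilon^2|w|\le\varepsilon^2(6+12\varepsilon t)$, so $t<1$. By (20), $X_3>2$, and hence $0<v_3\le t/3$. Also, $v_3=4v_2+2X_2$. If $x_2=0$, this gives $v_3=4t$, which is impossible. Otherwise $X_2$ and $v_2$ both lie in $(0,v_3)$. Then $X_2v_2^2<X_3v_3^2$, contrary to (19).

*Case 2: $x_1,x_2\ne0$ and $x_3=0$.* By (20), $12\le t+2t/3$, so $t\ge7.2$. By (21), $|w|+(2-144\varepsilon)|X_1|\le6+12\varepsilon t$. The arithmetic–geometric mean inequality and (22) give

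$$1-72\varepsilon\le(6/t+12\varepsilon)^3<0.85^3,$$

which is false.

*Case 3: $x_1,x_3\ne0$ and $x_2=0$.* Here $v_3+8X_3=24(1-X_1)$. So $v_3$, $X_3$, and $1-X_1$ have a common nonzero sign $\sigma$, and $|X_3|\le3|1-X_1|$. Therefore $w-4=2(1-X_1)-24\varepsilon X_3$ also has sign $\sigma$. A negative $X_1$ would give $w>4$, contrary to (22). Hence $X_1>0$ and $w>0$.

Since $4v_2=v_3-24X_1<t/3$, we have $v_2=-t$. Thus $6X_1-t=v_3/4$ has sign $\sigma$. If $\sigma>0$, then

$$X_1w^2>16X_1>16X_1^3>\tfrac2{27}t^3.$$

If $\sigma<0$, all three inequalities are reversed. Either way (22) fails.

*Case 4: $x_1\ne0$ and $x_2=x_3=0$.* The equations $t=|6-12X_1|=|24-24X_1|$ give $(X_1,t)=(3/2,12)$ or $(5/6,4)$. The two sides of (22) are $27/2$ and $128$ for the first pair, and $845/54$ and $128/27$ for the second. Again (22) fails.

So no $2$-stationary point exists. Finally, suppose a sequence of perturbed problems tending to this one had $2$-stationary points. Each such point satisfies $\langle x,v(x)\rangle\ge0$, and hence $\|Ax\|\le\|y\|$, for its own data. Since the limit matrix is invertible, these points are bounded. By continuity, a cluster point would be $2$-stationary for the original problem, which is impossible. ∎

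## VI. Conclusion

We have extended the convergence theorem of [1] from a constant parameter to both adaptive schemes, with no restricted isometry, rank, or genericity assumption. The results show the following.

1) Every $L_{1/2}$ regularization problem has finitely many critical points.
2) For $0<\mu<\|A\|^{-2}$, every convergent parameter sequence produces convergent iterates. In particular, Scheme 3 always converges.
3) Scheme 2 converges linearly for $\mu<\mu_*(A,y)$, but can fail from every initial point at any prescribed value of $\mu\|A\|^2\in(0,1)$.

The bound $\mu_*$ given by the proof depends on the submatrices of $A$ and on the gaps in $\mathcal R$, and it may be very small. The theorems concern convergence to stationary points. Recovery of a prescribed sparse signal requires further assumptions, such as those in [8] and [9].

## Appendix: Proof of Lemma 6

*Step 1: The bound on $E$.* Suppose $j\in E$ and $x_{n,j}\ge\theta\mu$ at a late $n$. Then $x_{n+1,j}\ge2z_{n,j}/3\ge2\theta\mu/3$. For a sufficiently large constant $\theta$, this gives

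$$\alpha_nx_{n+1,j}^{-1/2}\le C\theta^{-1/2}\le\bar v_j/2.$$

By (16), $x_{n+1,j}\ge x_{n,j}+0.4\mu\bar v_j$. The argument repeats indefinitely, contrary to Lemma 5. Hence $x_{n,j}<\theta\mu$.

*Step 2: A preliminary lower bound on $T$.* For $i\in T$, we have $|v_{n,i}|\le\eta$, so $x_{n+1,i}\le x_{n,i}+\mu\eta\le2x_{n,i}$. If $x_{n,i}\le c_2\mu^{3/4}$ for a sufficiently small constant $c_2$, then $\alpha_nx_{n+1,i}^{-1/2}\ge2\eta$. By (16), the component then decreases by at least $\mu\eta$ at this and every later step, which is impossible. Thus

$$x_{n,i}>c_2\mu^{3/4}\qquad\text{for }i\in T\text{ and late }n. \tag{23}$$

*Step 3: A constant lower bound on $T$.* Fix $n_0$ beyond which all preceding estimates hold. Let $u_n\in\mathbb R^N$ be $x_n$ with its components in $E$ set to zero. By Step 1, (10), and (14), both $u_n-x_n$ and $u_{n+1}-u_n$ are $O(\mu)$.

We take $\kappa\in(0,1/(8\Gamma))$ small in terms of $(A,y)$, and then $\mu$ small in terms of $\kappa$. Since $\bar v_T=0$, (7) gives $d_T(u_n)=O(\eta)\le\kappa^{N+1}$ for all $n\ge n_0$. We may therefore choose $U\subset T$ minimal under inclusion such that

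$$d_U(u_n)\le\kappa^{|U|+1} \tag{24}$$

for some $n\ge n_0$. Then $\|r^U-\bar r\|\le\kappa+O(\eta)$. As $\mathcal R$ is finite, $r^U=\bar r$ for small $\kappa$ and $\mu$.

For $i\in U$ and any $n\ge n_0$, minimality and (7) give

$$\kappa^{|U|}<d_{U\setminus\{i\}}(u_n)\le\Gamma\big(u_{n,i}+2d_U(u_n)\big).$$

Consequently,

$$d_U(u_n)\le2\kappa^{|U|+1}\quad\Longrightarrow\quad u_{n,i}\ge\kappa^{|U|}/(2\Gamma)\ \text{ for all }i\in U. \tag{25}$$

If $U=T$, this is the required lower bound.

Suppose $U\ne T$, and let $n\ge n_0$ satisfy (24). Let $h$ be $u_{n+1}$ minus its projection onto $L_U$, and put $d=\|h\|$ and $w=\|(u_{n+1})_{T\setminus U}\|$. The vector $h$ is supported in $T$. By (23) and (24),

$$c_2\mu^{3/4}\le w\le d\le2\kappa^{|U|+1}.$$

Since $v(u_{n+1})=\bar v-A^TAh$ and $\bar v_T=0$, we have

$$d\le\Gamma(w+\|Ah\|),\qquad (v_n)_T=-(A^TAh)_T+O(\mu).$$

Now (6), (16), and (25), together with $\mu\le C\alpha_n$, yield

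$$\begin{aligned}
\frac{d_U(u_n)^2-d^2}{2\mu}
&\ge\sum_{i\in T}h_i\big(\alpha_nu_{n+1,i}^{-1/2}-v_{n,i}\big)\\
&\ge\|Ah\|^2-C\mu d+\alpha_n\big(\sqrt w-C\kappa^{-|U|/2}d\big)\\
&\ge\|Ah\|^2+\alpha_n\sqrt w-C_3\alpha_n\kappa^{-|U|/2}(w+\|Ah\|),
\end{aligned}$$

where $C_3$ does not depend on $\kappa$ or $\mu$. Require $\kappa\le1/(8C_3^2)$. Then $C_3\kappa^{-|U|/2}w\le C_3\sqrt{2\kappa}\sqrt w\le\sqrt w/2$. Completing the square in $\|Ah\|$ gives

$$\frac{d_U(u_n)^2-d_U(u_{n+1})^2}{2\mu}\ge\alpha_n\left(\frac{\sqrt w}2-\frac{C_3^2\alpha_n}{4\kappa^N}\right)\ge c\mu^{7/8}.$$

The last inequality holds for small $\mu$ because $\sqrt w\ge\sqrt{c_2}\,\mu^{3/8}$, while $\alpha_n$ is of order $\mu^{1/2}$. So (24) persists at $n+1$, and $d_U(u_n)^2$ decreases by a fixed positive amount at every subsequent step. This is impossible, and therefore $U=T$.

*Step 4: The upper bound on $T$.* By (16), the vectors $(u_n)_T$ satisfy (8) with $\gamma_n=\mu\alpha_n\ge c\mu^{3/2}$. Lemma 1 gives $\|u_n\|\le\Gamma\|Au_n\|\le\Gamma\|y-r_n\|+O(\mu)\le C$. ∎
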